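\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\varrho_e}
\newcommand{\rh}{\varrho_h}
\newcommand{\rT}{\varrho_T}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\info}{\mathsf{I}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bval}{\overline{\mathrm{val}}}
\newcommand{\bR}{\overline{R}}
\newcommand{\bt}{\bar{t}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Branch-and-Bound Runtime and Correlation for Graphs}
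\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fishkind, Meng, Sun, Priebe and Lyzinski asked for a function of the parameters of the correlated Bernoulli distribution that predicts the runtime of exact graph matching. We find this function when runtime is measured by the smallest branch-and-bound tree for their integer program. For arbitrary Bernoulli parameters bounded away from $0$ and $1$, any edge correlation, and any number of seeds, an entropy formula gives the logarithm of the runtime up to $o(n\log n)$. In the families used in their experiments the formula depends on the distribution only through the total correlation $\rT$, and without seeds the runtime is $(n!)^{1-\sqrt{\rT}+o(1)}$. We also evaluate the formula for stochastic blockmodels and latent position graphs, where total correlation can give the wrong prediction.
\end{abstract}

\section{Overview}\label{S:overview}

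Let $G$ and $H$ be graphs on $[n]:=\{1,\dots,n\}$ with adjacency matrices $A$ and $B$. Vertices $1,\dots,s$ are {\it seeds}, where $0\le s<n$, and the other $m:=n-s$ vertices are {\it ambiguous}. Let $\Phi$ be the set of bijections of $[n]$ that fix every seed. For $\phi\in\Phi$, let $P_\phi$ be the permutation matrix with ones in positions $(u,\phi(u))$, and let $\DD$ be the convex hull of these matrices. Define
\[
f(X):=\|AX-XB\|_1,\qquad f^*:=\min_{\phi\in\Phi}f(P_\phi),
\]
where $\|\cdot\|_1$ is the sum of the absolute values of the entries. Since $f(P_\phi)$ is twice the number of adjacency disagreements under $\phi$, this minimization is the {\it seeded graph matching problem}. Up to an additive constant in the objective, its integer programming formulation in \cite{FMSPL} is
\begin{equation}\label{eqn:ilp}
\min\ \sum_{u,v}(E_{uv}+E'_{uv})\quad\text{s.t.}\quad AX-XB+E-E'=0,\quad X\in\DD,\quad X,E,E'\in\{0,1\}^{n\times n}.
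\end{equation}
The entries of $E$ and $E'$ are called {\it artificial variables}.

A {\it branch-and-bound tree} starts from the linear relaxation of (\ref{eqn:ilp}) and repeatedly splits a node in two. We allow two kinds of split. One sets any single variable to $0$ or to $1$. The other imposes $\ip{C}{X}\le k$ or $\ip{C}{X}\ge k+1$, for any integer matrix $C$ and integer $k$. The tree {\it proves the bound $t$} if the linear program at each leaf is infeasible or has value at least $t$. For $t\le f^*$, let $T(t)$ be the least number of leaves in such a tree. We call $T:=T(f^*)$ the {\it runtime}. It is the work that remains even for a solver with a perfect branching rule and an optimal bijection in hand.

In \cite{FMSPL}, experiments on certain families of correlated Bernoulli graphs indicated that the effort of solving (\ref{eqn:ilp}) depends on edge correlation and on heterogeneity only through one number, the total correlation $\rT$. The authors asked for a function of the distribution parameters that predicts exact-solution runtime universally. We answer this question for $T$, to first order on the scale $n\log n$ of exhaustive search. The paper is organized as follows.

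Section \ref{S:setting} recalls the distribution and defines the function $\bR(t)$, a max-min of entropies that involves only the distribution parameters and the seeds. It also defines an analogue $R(t)$ for two fixed graphs.

Section \ref{S:every} proves Theorem \ref{thm:every}, which says that $R$ determines $\log T(t)$ for every pair of graphs, up to a small change in $t$. No randomness of the graphs is assumed there.

Section \ref{S:main} proves our main result, Theorem \ref{thm:main}. If the Bernoulli parameters are bounded away from $0$ and $1$, and are otherwise arbitrary with mean $\mu$, then almost surely
\[
\log T=\bR\Big(2n(n-1)\,\mu(1-\mu)\,(1-\rT)\Big)+o(n\log n).
\]

Section \ref{S:explicit} evaluates this formula. Theorem \ref{thm:blocks} covers stochastic blockmodels and latent position graphs. Theorem \ref{thm:total} covers the experimental families of \cite{FMSPL}, for which
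\[
\log T=\Big(m-\sqrt{\rT\,(n^2-s^2)}\,\Big)_+\log n+o(n\log n).
\]
In these families the most elementary branching rule already attains the optimal exponent. There is a phase transition at $\rT=m/(m+2s)$, above which no branching is needed. We then exhibit two distributions with the same limiting edge correlation, density and total correlation, whose runtimes are $(n!)^{1/5+o(1)}$ and $(n!)^{1-o(1)}$.

Section \ref{S:discussion} discusses earlier work and the limits of these results.

\section{Random graph setting and the rate function}\label{S:setting}

In the {\it correlated Bernoulli distribution}, the pairs $(A_{uv},B_{uv})$ for $u<v$ are independent. Both members of a pair are Bernoulli$(p_{uv})$, and their correlation is the {\it edge correlation} $\re\in[0,1]$. We put $p_{vu}=p_{uv}$ and $p_{uu}=0$. Let $\mu$ and $\sigma^2$ be the mean and variance of the list $(p_{uv})_{u<v}$, where $0<\mu<1$. Following \cite{FMSPL}, the {\it heterogeneity correlation} is $\rh:=\sigma^2/(\mu(1-\mu))$, and the {\it total correlation} is given by $1-\rT:=(1-\re)(1-\rh)$. The expected objective value at the identity matrix is
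\begin{equation}\label{eqn:tbar}
\bt:=\e f(I)=2(1-\re)\sum_{u,v}p_{uv}(1-p_{uv})=2n(n-1)\,\mu(1-\mu)\,(1-\rT).
\end{equation}
Limit statements refer to a sequence of experiments in which all parameters, including $s$, may depend on $n$. Logarithms are natural, $h(y):=y\log(1/y)$ with $h(0)=0$, and $\sgn 0:=1$. We write $\ent$ for entropy and $\info$ for mutual information.

A {\it match} is a position $x=(u,v)$ with $u=v\le s$ or with $u,v>s$. It lies in {\it row} $u$ and {\it column} $v$. For $Y\in\DD$, the {\it weight} of a set $a$ of matches is $Y(a):=\sum_{x\in a}Y_x$. We always write $x=(u,v)$ and $x'=(u',v')$, and we set
\[
D(x,x'):=A_{uu'}-B_{vv'}.
\]

A {\it scheme} $S$ consists of a set $Z$ of {\it resolved} matches and two partitions of the unresolved matches. The first partition is into {\it row classes}, each contained in a row. The second is into {\it column classes}, each contained in a column. The {\it parts} of $S$ are the singletons of $Z$, the row classes and the column classes; a set that is a class of both kinds is listed twice. The scheme is {\it full} if all matches are resolved. Define
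\begin{align}
\cost(Y,S)&:=\sum_{\text{parts }a}h(Y(a)),\nonumber\\
\val(Y,S)&:=\sum_{x\in Z\text{ or }x'\in Z}Y_xY_{x'}|D(x,x')|\ +\ \sum_{r,c}\Big|\sum_{x\in r,\ x'\in c}Y_xY_{x'}D(x,x')\Big|,\label{eqn:val}
\end{align}
where $r$ runs over row classes and $c$ over column classes. Note that $0\le\cost\le2n\log n$. The {\it rate function} is
\begin{equation}\label{eqn:R}
R(t):=\sup_{Y\in\DD}\ \min\big\{\cost(Y,S):\ \val(Y,S)\ge t\ \text{ or $S$ is full}\big\}.
\end{equation}

To interpret this, think of $Y$ as the mean of a random permutation matrix. A scheme asks each row and each column which part contains its match. A resolved match is identified exactly and is paid for once. An unresolved match is described approximately from each end and is paid for twice. The cost is the length of the answers, and the value is the bound that the relaxation gives once they are known. If nothing is resolved and no row or column is subdivided, then the cost is $0$ and the value is $f(Y)$.

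For the correlated Bernoulli distribution, define $\bval$ by replacing $|D|$ with $\e|D|$ in the first sum of (\ref{eqn:val}), and $D$ with $\e D=p_{uu'}-p_{vv'}$ in the second. Define $\bR$ by using $\bval$ in (\ref{eqn:R}). Thus $\bR$ is not random. Both $R$ and $\bR$ are nondecreasing.

We record some elementary facts. Let
\[
\gamma(x,x'):=\e|D|-|\e D|=2\min\{\p[D=1],\p[D=-1]\}.
\]
When $\{u,u'\}\ne\{v,v'\}$ this equals $2\min\{p_{uu'}(1-p_{vv'}),\,p_{vv'}(1-p_{uu'})\}$. In all cases,
\begin{equation}\label{eqn:gamma}
0\le\gamma(x,x')\le2p_{uu'}(1-p_{uu'}).
\end{equation}
For $\xi\in[0,1]^n$ put $\fv(\xi):=\sum_{u,u'}\xi_u\xi_{u'}p_{uu'}(1-p_{uu'})$ and $\fc(\xi):=\re\fv(\xi)$; sets are identified with their indicator vectors. Using $|D|=D^2$ and the fact that $Y$ is doubly stochastic, we get
\begin{equation}\label{eqn:q}
q(Y):=\sum_{x,x'}Y_xY_{x'}\e|D|=\bt+\sum_{x,x'}Y_xY_{x'}(\e D)^2+2\fc([n])-2\fc(\operatorname{diag}Y)+O(n).
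\end{equation}
The $O(n)$ term accounts for the pairs with $x'=(v,u)$.

\begin{lemma}\label{lem:resolve}
Suppose that a set $N$ of unresolved matches is removed from the classes and added to $Z$. Then $\val$ does not decrease, $\bval$ increases by at least $\sum_{x\in N,\,x'\notin Z}Y_xY_{x'}\gamma(x,x')$, and $\cost$ increases by at most $\sum_{x\in N}h(Y_x)+2n$. Here $Z$ is the original resolved set.
\end{lemma}

\pf The first two claims follow from the triangle inequality in each sum over $r\times c$. The last follows from $h(y-z)\le h(y)+z$ for $0\le z\le y\le1$. \qed

\section{Runtime is the rate function, for every pair of graphs}\label{S:every}

In this section $G$ and $H$ are arbitrary. A small $\delta>0$ is fixed while $n$ grows, and all error terms are uniform in everything else.

\begin{lemma}\label{lem:upper}
If $t\le f^*$ then $\log T(t)\le R(t+2\delta n^2)+5\delta n\log n+O(n)$.
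\end{lemma}

\pf The tree is built in stages. Each stage has a guess $Y'\in\DD$ that is positive on all matches. The first guess is the barycenter $J$ of $\DD$. Infeasible nodes are never split.

\step{One stage.} Put $Y:=(1-\frac1n)Y'+\frac1nJ$, so that $Y_x\ge n^{-2}$ for every match. Let $S$ attain the minimum in (\ref{eqn:R}) for this $Y$ at level $t+2\delta n^2$. Set $\Psi(x,x'):=|D(x,x')|$ if $x$ or $x'$ is resolved. For $x\in r$ and $x'\in c$, let $\Psi(x,x')$ be $D(x,x')$ times the sign of the corresponding inner sum in (\ref{eqn:val}). As a bilinear form, $\Psi(Y,Y)=\val(Y,S)$. Also set
\[
\ell_x:=\sum_{\text{parts }a\ni x}\log\frac1{Y(a)}\in[0,4\log n],\qquad\text{so that}\qquad\ip{\ell}{Y}=\cost(Y,S).
\]
We use at most $2n^2+1$ tests $(C,b)$, where $C$ is an integer matrix with entries in $[-b,b]$. They are $(\Psi(x,\cdot),1)$ and $(\Psi(\cdot,x),1)$ for each match $x$, and $(-\lceil\ell\rceil,5\log n)$. For each test in turn, branch on whether
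\[
\ip{C}{X}\ge\lceil\ip{C}{Y}-\delta bn\rceil .
\]
A child that fails a test begins a new stage, described below. At the one node that passes all tests, every feasible $X$ satisfies
\begin{gather}
\Psi(X,X)\ge\Psi(X,Y)-\delta n^2\ge\val(Y,S)-2\delta n^2,\label{eqn:pass1}\\
\ip{\ell}{X}\le\lambda:=\cost(Y,S)+n+5\delta n\log n.\label{eqn:pass2}
\end{gather}
Below that node, go through the parts $a$ in a fixed order and branch on $X(a)\le0$ or $X(a)\ge1$. In the second case call $a$ {\it selected}.

At a feasible leaf, each row $u$ of $X$ is supported on one selected part $r$, and each column $v'$ on one selected part $c$. Each of $r,c$ is a class of the appropriate kind or a resolved singleton. We have
\[
(AX-XB)_{uv'}=\sum_{x\in r,\ x'\in c}X_xX_{x'}D(x,x').
\]
If $r$ or $c$ is a resolved singleton, then $B_{vv'}$ or $A_{uu'}$ is constant on $r\times c$, so $D$ does not take both signs there. Hence in all cases the absolute value of this entry is at least $\sum_{r\times c}X_xX_{x'}\Psi(x,x')$. Summing gives $f(X)\ge\Psi(X,X)$, which is at least $t$ by (\ref{eqn:pass1}) unless $S$ is full. If $S$ is full then $X$ is a permutation matrix and $f(X)\ge f^*\ge t$.

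A feasible node of this subtree is determined by its depth and its set of selected parts. That set has at most one resolved singleton or row class in each row, and at most one column class in each column. The sum of $\prod_aY(a)$ over all such sets is at most $4^n$. By (\ref{eqn:pass2}), the product is at least $e^{-\lambda}$ at a feasible node. So the subtree has $O(n^2)\,4^ne^\lambda$ nodes.

\step{The number of stages.} Suppose that test $(C,b)$ fails, and let $Q:=C/b$. Every $X$ that is still feasible has $\ip{Q}{X-Y'}\le-\delta n+2$. As in \cite{HW}, the next guess $Y''\in\DD$ is obtained by scaling the rows and columns of $(Y'_xe^{-\delta Q_x})$, which is possible by Sinkhorn's theorem. Write $\KL(X\|Y'):=\sum_xX_x\log(X_x/Y'_x)$. The scaling factors contribute equally for every $X\in\DD$, so
\begin{align*}
\KL(X\|Y'')-\KL(X\|Y')&=\delta\ip{Q}{X-Y''}-\KL(Y''\|Y')\\
&\le\delta\ip{Q}{X-Y'}+\delta\|Y''-Y'\|_1-\frac{\|Y''-Y'\|_1^2}{2n}\ \le\ -\frac{\delta^2n}4
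\end{align*}
for large $n$, by Pinsker's inequality. Since $\KL\ge0$ and $\KL(X\|J)\le n\log n$, a feasible node is preceded by at most $4\delta^{-2}\log n$ failures. Each stage has at most $2n^2+1$ successor stages. There are therefore $e^{o(n)}$ stages in all. \qed

\medskip
We turn to the lower bound. Each $\phi\in\Phi$ gives a feasible point of (\ref{eqn:ilp}), with $X=P_\phi$, $E=(XB-AX)_+$ and $E'=(AX-XB)_+$. In any tree this point belongs to exactly one leaf, which we call the leaf of $\phi$.

\begin{lemma}\label{lem:leaf}
In a tree that proves $t$, let $X$ be a convex combination of matrices $P_\phi$ with the same leaf. Then $f(X)\ge t$.
\end{lemma}

\pf The matrix $X$ satisfies the leaf's inequalities in $X$. Take $E=(XB-AX)_+$ and $E'=(AX-XB)_+$. If the leaf fixes $E_{uv}=0$, then $(P_\phi B-AP_\phi)_{uv}\le0$ for each $\phi$ in the combination. If it fixes $E_{uv}=1$, then this entry equals $1$ for each $\phi$. Both properties pass to $X$, and the same argument applies to $E'$. So $(X,E,E')$ is feasible at the leaf, with objective value $f(X)$. \qed

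\medskip
The next lemma supplies a hard distribution of bijections. It is proved in Appendix A.

\begin{lemma}\label{lem:prior}
There is $c=c(\delta)>0$ such that, for large $n$ and every $Y\in\DD$, some random $\phi\in\Phi$ satisfies
\begin{enumerate}
\item[(i)] $\p[\ip{Q}{P_\phi-Y}>\delta n]\le e^{-cn}$ for each fixed matrix $Q$ with entries in $[-1,1]$;
\item[(ii)] $\sum_u\ent(\phi(u))\le\ent(\phi)+\delta n\log n$.
\end{enumerate}
\end{lemma}

We also need the strong functional representation lemma of Li and El Gamal \cite[Theorem 1]{LE}. For finitely valued random variables $V$ and $\beta$, it provides a random map $g$, independent of $V$, such that $(V,g(V))$ has the law of $(V,\beta)$ and
\begin{equation}\label{eqn:sfrl}
\ent(g(V)\mid g)\le\info(V;\beta)+\log(\info(V;\beta)+1)+4.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\delta<6^{-4}$. If a tree with $N$ leaves proves $t$, then for large $n$
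\[
R(t-7\sqrt\delta\,n^2)\le\log N+10\,\delta^{1/4}n\log n.
\]
\end{lemma}

\pf Fix $Y\in\DD$; we must extract a scheme from the tree. Draw $\phi$ as in Lemma \ref{lem:prior}, let $M$ be its leaf, and put $X^M:=\e[P_\phi\mid M]$. By Lemma \ref{lem:leaf}, $f(X^M)\ge t$.

\step{Step 1: short labels for the rows and columns.} Let $L:=\lceil\delta^{-2}\rceil$. Row $u$ of $X^MB$ is a convex combination of rows of $B$. Sampling $L$ rows from that combination shows that some average $\beta_u$ of $L$ rows of $B$ is within $\delta n$ of it in $\ell_1$. In the same way, some average $\alpha_v$ of $L$ columns of $A$ is within $\delta n$ of column $v$ of $AX^M$. Choose these {\it labels} as functions of $M$. Each takes at most $n^L$ values, and
\begin{equation}\label{eqn:labels}
\sum_{u,v}|\alpha_v(u)-\beta_u(v)|\ge t-2\delta n^2 .
\end{equation}

\step{Step 2: conditioning to remove dependence.} Let $U$ be uniform on $[n]$ and independent of $\phi$. Put $V:=\phi(U)$ and $W:=(U,V,\beta_U,\alpha_V)$, so that $\ent(W)\le(2L+2)\log n$. Independently, draw $\lceil\log^2n\rceil$ lists $\Lambda_1,\Lambda_2,\dots$, each of $k:=\lceil n/\log^4n\rceil$ independent uniform columns. Let $\Theta_j$ be the list $\Lambda_j$ together with the labels of its columns. By the chain rule, some index $j$ satisfies
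\[
\info(W;\Theta_j\mid\theta)\le\frac{2L+2}{\log n},\qquad\text{where }\theta:=(\Theta_1,\dots,\Theta_{j-1}).
\]
Given $\theta$, call the product of the conditional laws of $W$ and $\Theta_j$ the {\it decoupled law}. Let $\Delta_\theta$ be its total variation distance from their joint conditional law. Pinsker's inequality gives $\e\Delta_\theta=o(1)$.

Let $Y^\theta:=\e[P_\phi\mid\theta]\in\DD$. Given the lists, $\theta$ has at most $n^{Lk\lceil\log^2n\rceil}=e^{o(n)}$ values. Apply Lemma \ref{lem:prior}(i) to each possible value of the entrywise sign $\sgn(Y^\theta-Y)$ and take a union bound. This gives
\begin{equation}\label{eqn:close}
\e\|Y^\theta-Y\|_1=\e\ip{\sgn(Y^\theta-Y)}{P_\phi-Y}\le2\delta n .
\end{equation}

\step{Step 3: the information in the labels.} Let $\nu$ be the conditional law of $W$ given $\theta$, with coordinates written $(u,v,\beta,\alpha)$. Each of $U$ and $V$ is uniform and independent of $(\phi,\theta)$. Hence $\nu(v\mid u)=\nu(u\mid v)=Y^\theta_{uv}$, and $\nu(\alpha\mid v)$ is the law of $\alpha_v$ given $\theta$. Define
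\[
a(u,v,\beta):=\frac{\nu(\beta\mid u,v)}{\nu(\beta\mid u)},\qquad b(u,v,\alpha):=\frac{\nu(\alpha\mid u,v)}{\nu(\alpha\mid v)},
\]
with the value $0$ where undefined. Put
\[
i_0:=\log(1/Y^\theta_{UV}),\qquad i_1:=\log a(U,V,\beta_U),\qquad i_2:=\log b(U,V,\alpha_V).
\]
We claim that
\begin{equation}\label{eqn:key}
n\,\e\min\{i_0,\ i_1+i_2\}\le\log N+2\delta n\log n .
\end{equation}
In words, the tree pays separately for the two labels of a match, until it has paid enough to identify the match.

To prove this, we try to guess $V$ from $U$ and the labels, using the scores
\[
\psi(v):=\min\big\{1,\ Y^\theta_{Uv}\,a(U,v,\beta_U)\,b(U,v,\alpha_v)\big\},\qquad\Omega:=\sum_v\psi(v)\le n .
\]
The sum $\Omega':=\sum_{v\in\Lambda_j}\psi(v)$, taken with multiplicity, is a function of $(W,\Theta_j,\theta)$. Under the decoupled law its mean is at most $k/n$, because $\sum_\alpha\nu(\alpha\mid v)b(u,v,\alpha)\le1$ and $\sum_vY^\theta_{uv}a(u,v,\beta)\le1$. Under the true law, therefore,
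\[
\p[\Omega'\ge4]\le k/n+\e\Delta_\theta=o(1).
\]
On the other hand, given $(\phi,U,\theta)$, the variable $\Omega'$ is a sum of independent $[0,1]$ variables with total mean $k\Omega/n$. If this mean is at least $8$, then $\Omega'\ge4$ with conditional probability at least $\frac12$, by Chebyshev's inequality. It follows that $\p[\Omega\ge8n/k]=o(1)$, and so $\e\log\Omega\le o(\log n)$.

The distribution $\psi/\Omega$ depends only on $U$, $M$ and the independent lists. Entropy is at most cross-entropy, so
\[
\ent(V\mid U,M)\le\e\log\frac{\Omega}{\psi(V)}\le\e(i_0-i_1-i_2)_++o(\log n).
\]
Also $\e\,i_0=\ent(V\mid U,\theta)\le\ent(V\mid U)$. Subtracting and multiplying by $n$ gives
\[
n\,\e\min\{i_0,i_1+i_2\}\le\sum_u\ent(\phi(u))-\sum_u\ent(\phi(u)\mid M)+o(n\log n).
\]
The second sum is at least $\ent(\phi\mid M)\ge\ent(\phi)-\log N$. Lemma \ref{lem:prior}(ii) now gives (\ref{eqn:key}).

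\step{Step 4: a random scheme and its cost.} Let $\chi$ be the indicator of $i_0\le i_1+i_2$, which is a function of $(W,\theta)$. Given $\theta$, build a scheme $S$ from the following independent choices.
\begin{itemize}
\item Resolve each match $x$ with probability $\nu(\chi=1\mid x)$. Matches of zero weight are always resolved.
\item For each row $u$, draw the map $g_u$ of (\ref{eqn:sfrl}) for the pair $(V,\beta_U)$ under $\nu(\,\cdot\mid u,\chi=0)$. Classify the unresolved matches $(u,v)$ of the row by $g_u(v)$.
\item For each column $v$, do the same with the pair $(U,\alpha_V)$ under $\nu(\,\cdot\mid v,\chi=0)$.
\end{itemize}
If one of these conditioning events has probability zero, there is nothing to classify.

Given $\theta$, the resolved matches contribute $n\,\e_\nu[\chi i_0]$ to the expectation of $\cost(Y^\theta,S)$. Let $\lambda_u:=\nu(\chi=0\mid u)$. Given $g_u$, the class $\beta$ of row $u$ has expected weight $\lambda_u\,\nu(g_u(V)=\beta\mid u,\chi=0)$. By concavity of $h$ and (\ref{eqn:sfrl}), the expected contribution of all row classes is at most $O(n\log\log n)$ plus
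\[
\sum_u\lambda_u\,\info_\nu(V;\beta_U\mid U=u,\chi=0)=n\,\e_\nu\Big[(1-\chi)\log\frac{\nu(\beta_U\mid U,V,\chi)}{\nu(\beta_U\mid U,\chi)}\Big].
\]
By Bayes' rule the logarithm is at most $i_1-\log\nu(\chi\mid U,V)-\log\nu(\chi\mid U,\beta_U)$. The last two terms are nonnegative, and each has mean at most $\log2$. So the row classes contribute at most $n\,\e_\nu[(1-\chi)i_1]+O(n\log\log n)$. The column classes obey the same bound with $i_2$. Adding the three contributions and using (\ref{eqn:key}), we obtain
\begin{equation}\label{eqn:cost}
\e\,\cost(Y^\theta,S)\le\log N+3\delta n\log n .
\end{equation}

\step{Step 5: the value of the scheme.} For an unresolved match $x$, let $\hat\beta_x$ and $\hat\alpha_x$ be the labels of its two classes. For a resolved match, draw them independently from $\nu(\beta\mid x,\chi=1)$ and $\nu(\alpha\mid x,\chi=1)$. Given $\theta$, their laws are then $\nu(\beta\mid x)$ and $\nu(\alpha\mid x)$, and $\hat\beta_x$ is independent of $\hat\alpha_{x'}$ when $x\ne x'$. We have
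\[
\val(Y^\theta,S)\ge\Xi:=\sum_{x,x'}Y^\theta_xY^\theta_{x'}\,\sgn\big(\hat\alpha_{x'}(u)-\hat\beta_x(v')\big)\,D(x,x'),
\]
because the sign is constant on each $r\times c$. Up to $O(n)$ from the terms $x=x'$, the conditional mean $\e[\Xi\mid\theta]$ equals
\[
\sum_{u,v',\beta,\alpha}\nu(\beta\mid u)\,\nu(\alpha\mid v')\,\sgn\big(\alpha(u)-\beta(v')\big)\Big(\e_\nu[A_{uU}\mid V=v',\alpha]-\e_\nu[B_{Vv'}\mid U=u,\beta]\Big).
\]
Both $\theta$ and $\beta_u$ are functions of $M$ and the lists. So the vector $\e_\nu[B_{V\cdot}\mid U=u,\beta]$ is an average of rows $u$ of matrices $X^M B$ with $\beta_u=\beta$, and it is within $\delta n$ of $\beta$ in $\ell_1$. The corresponding statement holds for $\alpha$. Therefore
\[
\e[\Xi\mid\theta]\ge\sum_{u,v',\beta,\alpha}\nu(\beta\mid u)\,\nu(\alpha\mid v')\,|\alpha(u)-\beta(v')|-2\delta n^2-O(n).
\]
Let $V'$ be the first column in $\Lambda_j$. The last sum is $n^2$ times the mean of $|\alpha_{V'}(U)-\beta_U(V')|$ under the decoupled law. Under the true conditional law, $n^2$ times this mean is at least $t-2\delta n^2$, by (\ref{eqn:labels}). Hence
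\[
\e[\Xi\mid\theta]\ge t-4\delta n^2-n^2\Delta_\theta-O(n).
\]
Changing one of the $2n$ maps changes $\Xi$ by at most $2n$. Changing the remaining choices attached to one match $x$ changes it by at most $4nY_x^\theta$. By the Efron--Stein inequality, the conditional variance of $\Xi$ is $O(n^3)$. Thus $\val(Y^\theta,S)\ge t-5\delta n^2$ with probability $1-o(1)$.

\step{Step 6: returning to $Y$.} By (\ref{eqn:close}), $\|Y^\theta-Y\|_1\le\sqrt\delta\,n$ with probability at least $1-2\sqrt\delta$. The cost lies in $[0,2n\log n]$, so by Markov's inequality it is at most its mean plus $\delta^{1/4}n\log n$ with probability at least $\delta^{1/4}/3$. Since $\delta^{1/4}/3>2\sqrt\delta$, some outcome has both of these properties and the property in Step 5.

Keep the scheme of that outcome, and replace $Y^\theta$ by $Y$. The value changes by at most $2n\|Y^\theta-Y\|_1$. The cost changes by at most $4\|Y^\theta-Y\|_1\log n+O(\log n)$, since $|h(y)-h(y')|\le2(|y-y'|+n^{-2})\log n$ on $[0,1]$. With (\ref{eqn:cost}), this proves the lemma. \qed

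\begin{theorem}\label{thm:every}
For every $\epsilon>0$ there is $n_0$ such that, for all graphs $G,H$ on $n\ge n_0$ vertices, all $s$, and all $t\le f^*$,
\[
R(t-\epsilon n^2)-\epsilon n\log n\ \le\ \log T(t)\ \le\ R(t+\epsilon n^2)+\epsilon n\log n .
\]
\end{theorem}

\pf Apply Lemmas \ref{lem:upper} and \ref{lem:lower} with $\delta$ small enough. \qed

\section{Runtime is a function of the parameters, asymptotically}\label{S:main}

From now on $G$ and $H$ have a correlated Bernoulli distribution. Appendix B shows that, for an absolute constant $C_0$, the following hold almost surely for all large $n$. First, in operator norm,
\begin{equation}\label{eqn:op}
\|A-\e A\|\le C_0\sqrt n,\qquad\|B-\e B\|\le C_0\sqrt n .
\end{equation}
Second, simultaneously for all doubly substochastic matrices $X$,
\begin{equation}\label{eqn:unif}
\Big|\sum_{x,x'}X_xX_{x'}\big(|D(x,x')|-\e|D(x,x')|\big)\Big|\le4n^{3/2}\sqrt{\log n}.
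\end{equation}
By (\ref{eqn:q}), $q(P_\phi)\ge\bt-O(n)$ for every $\phi$, while $q(I)=\bt$. So (\ref{eqn:unif}) implies
\begin{equation}\label{eqn:opt}
f^*=\bt+o(n^2).
\end{equation}

\begin{lemma}\label{lem:transfer}
Fix $\epsilon>0$. Almost surely, for all large $n$ and uniformly in $t$,
\[
R(t)\le\bR(t+\epsilon n^2)+O(n)\qquad\text{and}\qquad\bR(t)\le R(t+\epsilon n^2)+O(n).
\]
\end{lemma}

\pf Take any $Y$ and $S$, and a large constant $L$. Form $S'$ by resolving, all at once, the matches that carry more than a $1/L$ fraction of the weight of their row class or of their column class. By Lemma \ref{lem:resolve}, neither $\val$ nor $\bval$ decreases. A full scheme stays full.

A newly resolved match $x$, with classes $r$ and $c$, has $h(Y_x)\le Y_x\log\big(L/(Y(r)Y(c))\big)$. The remainder $a'$ of a class $a$ has $h(Y(a'))\le Y(a')\log(1/Y(a))+Y(a)$. Summing these bounds gives
\[
\cost(Y,S')\le\cost(Y,S)+n\log L+2n .
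\]

It remains to show that $|\val(Y,S')-\bval(Y,S')|\le\epsilon n^2$. The first sums in (\ref{eqn:val}) differ by $o(n^2)$; apply (\ref{eqn:unif}) to $Y$ and to its unresolved portion. For the second sums, let $y_r\in\mathbb{R}^n$ list the weights in the remainder of a row class $r$ of $S$. Then $\|y_r\|_2\le Y(r)/\sqrt L$. The classes in any column have total weight at most $1$. So replacing $B$ by $\e B$ changes the second sum by at most
\[
\sum_r\|(B-\e B)y_r\|_1\le\sum_rC_0n\|y_r\|_2\le C_0n^2/\sqrt L,
\]
by (\ref{eqn:op}). The same bound holds for $A$, using the column classes. Take $L>(4C_0/\epsilon)^2$. \qed

\begin{lemma}\label{lem:cont}
Fix $\eta,\delta>0$, and suppose $\eta\le p_{uv}\le1-\eta$ for all $u\ne v$. For large $n$ and all $t$,
\[
\bR(t+\eta^2\delta^2n^2)\le\bR(t)+3\delta n\log n .
\]
\end{lemma}

\pf Given $Y$, start with an optimal scheme at level $t$. Resolve all diagonal matches; by Lemma \ref{lem:resolve} this costs $O(n)$. If the unresolved weight is now at most $\delta n$, resolve everything, which gives the full scheme. Otherwise resolve a further set $N$ with weight in $[\delta n,\delta n+1]$. A set of weight $\zeta$ has $\sum h(Y_x)\le2\zeta\log n+1$, so in both cases the added cost is at most $3\delta n\log n$.

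Consider the second case. If $x$ and $x'$ are off-diagonal, then $\gamma(x,x')\ge2\eta^2$ unless $u'=u$, or $v'=v$, or $x'=(v,u)$. For each $x$ these exceptions have weight at most $3$. By Lemma \ref{lem:resolve}, $\bval$ increases by at least $2\eta^2\delta n(\delta n-3)\ge\eta^2\delta^2n^2$. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G,H$ be correlated Bernoulli graphs, with any parameters and any number of seeds, and let $\bt=2n(n-1)\mu(1-\mu)(1-\rT)$. For every $\epsilon>0$, almost surely for all large $n$,
\[
\bR(\bt-\epsilon n^2)-\epsilon n\log n\ \le\ \log T\ \le\ \bR(\bt+\epsilon n^2)+\epsilon n\log n .
\]
If the Bernoulli parameters are bounded away from $0$ and $1$, then
\[
\frac{\log T-\bR(\bt)}{n\log n}\ \stackrel{a.s.}{\longrightarrow}\ 0 .
\]
\end{theorem}

\pf Apply Theorem \ref{thm:every} at $t=f^*$ and then Lemma \ref{lem:transfer}, each with $\epsilon/3$ in place of $\epsilon$. With (\ref{eqn:opt}) and the monotonicity of $\bR$, this gives the first statement. For the second, take $\epsilon=\eta^2\delta^2$. Lemma \ref{lem:cont} shows that both $\bR(\bt\pm\epsilon n^2)$ are within $3\delta n\log n$ of $\bR(\bt)$. Let $\delta$ tend to $0$ along a sequence. \qed

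\medskip
The same proof applies to $T(f^*-o(n^2))$. So accepting a vanishing optimality gap does not change the exponent.

\section{Explicit runtimes and total correlation $\rT$}\label{S:explicit}

Call the Bernoulli parameters {\it nearly blockwise constant} if there are a partition of $[n]$ into $n^{o(1)}$ blocks and a matrix $p'$, constant on each product of two blocks, with $\|p-p'\|_1=o(n^2)$. Stochastic blockmodels with $n^{o(1)}$ blocks have this property. So do latent position graphs with a fixed continuous kernel on a compact metric space, whatever the positions; these include random dot product graphs of fixed dimension. Define
\[
K:=\max_{[s]\subseteq F\subseteq[n]}\ \min\Big\{n-|F|-|U|:\ U\subseteq[n]\setminus F,\ \ \fv(U)\le\fc([n])-\fc(F)\Big\}.
\]
Informally, the hardest bijections are correct on $F$ and shuffle the other vertices within their blocks. The solver may leave a set $U$ unassigned if the variance hidden in $U$ is at most the covariance that the shuffle has lost.

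\begin{theorem}\label{thm:blocks}
If the Bernoulli parameters are nearly blockwise constant and bounded away from $0$ and $1$, then almost surely $\log T=K\log n+o(n\log n)$.
\end{theorem}

\pf By Theorem \ref{thm:main}, it suffices to evaluate $\bR(\bt)$. Call two vectors in $[0,1]^n$ {\it close} if the absolute differences of their block sums total $o(n)$. The values of $\fv$, and of $\fc$, at close vectors differ by $o(n^2)$. By independent rounding, every $\xi\in[0,1]^n$ is close to a set that lies in the support of $\xi$ and contains $\{u:\xi_u=1\}$. The triangle inequality gives
\begin{equation}\label{eqn:hidden}
\bval(Y,S)\le q(Y)-\sum_{x,x'\notin Z}Y_xY_{x'}\gamma(x,x').
\end{equation}
Suppose each row class has its columns in one block, and each column class has its rows in one block. Then $p'_{uu'}-p'_{vv'}$ is constant on each $r\times c$, and (\ref{eqn:hidden}) is an equality up to $o(n^2)$.

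\step{Lower bound.} Let $F$ attain the maximum defining $K$. Let $Y$ be the identity on $F$, and uniform within $b\setminus F$ for each block $b$. Then $\sum Y_xY_{x'}|\e D|=o(n^2)$, and the diagonal of $Y$ has weight $n^{o(1)}$ outside $F$. By (\ref{eqn:q}),
\[
q(Y)=\bt+2\fc([n])-2\fc(F)+o(n^2).
\]
Let $S$ be full or have $\bval(Y,S)\ge\bt$. For $u\notin F$ let $\xi_u$ be the unresolved weight in row $u$, and put $\xi=0$ on $F$. Among pairs of matches in rows outside $F$, those with $\{u,u'\}=\{v,v'\}$ have weight $o(n^2)$. The others satisfy $\gamma\ge2p_{uu'}(1-p_{uu'})-2|\e D|$. So (\ref{eqn:hidden}) gives
\[
\fv(\xi)\le\fc([n])-\fc(F)+o(n^2).
\]
This also holds when $S$ is full, since then $\xi=0$.

Round $\xi$ to a close set $U$. The numbers $p_{uv}(1-p_{uv})$ are bounded below for $u\ne v$, so deleting $o(n)$ vertices of $U$ makes $\fv(U)\le\fc([n])-\fc(F)$. Hence the resolved weight outside $F$ is $n-|F|-\sum_u\xi_u\ge K-o(n)$. All but $o(n)$ of the vertices outside $F$ lie in sets $b\setminus F$ of size $n^{1-o(1)}$. Therefore $\cost(Y,S)\ge K\log n-o(n\log n)$.

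\step{Upper bound.} Let $Y\in\DD$ be arbitrary. Round its diagonal to a close set $F\supseteq[s]$, and let $U$ attain the minimum for this $F$. Choosing rows greedily in each block, we find a set $U'$ such that the vector $\xi$, equal to $1-Y_{uu}$ on $U'$ and to $0$ elsewhere, is close to $U$. Resolve all matches except the off-diagonal ones in the rows of $U'$. Classify these by the block of $v$ within rows, and by the block of $u$ within columns. By (\ref{eqn:gamma}), (\ref{eqn:q}) and the near equality in (\ref{eqn:hidden}),
\[
\bval(Y,S)\ge\bt+2\fc([n])-2\fc(F)-2\fv(U)-o(n^2)\ge\bt-o(n^2).
\]
Each row and column has $n^{o(1)}$ classes, so the classes cost $o(n\log n)$. The diagonal costs $O(n)$. The other resolved matches have total weight $n-|F|-|U|+o(n)\le K+o(n)$, and weight $\zeta$ in one row costs at most $\zeta\log n+1$. All errors are uniform in $Y$. Thus $\bR(\bt-o(n^2))\le K\log n+o(n\log n)$, and Lemma \ref{lem:cont} completes the proof. \qed

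\medskip
For $\varrho\in[0,1]$ and $0\le k\le n$, put
\[
K_\varrho(k):=\Big(n-k-\sqrt{\varrho(n^2-k^2)}\Big)_+=\sqrt{n-k}\,\Big(\sqrt{n-k}-\sqrt{\varrho(n+k)}\Big)_+ ,
\]
which is nonincreasing in $k$. Suppose that $p_{uv}(1-p_{uv})$ is the same for all $u\ne v$. Then the minimum in the definition of $K$ is $K_{\re}(|F|)+O(\sqrt n)$, and so
\begin{equation}\label{eqn:flat}
K=K_{\re}(s)+o(n).
\end{equation}

In the experiments of \cite{FMSPL}, the Bernoulli parameters are themselves drawn independently from one distribution on $[0,1]$. Fix any such distribution, with mean $\mu\in(0,1)$ and variance $\sigma^2$. Fix $\re$, and compute $\rT$ from these three numbers. By the {\it elementary solver} we mean the following procedure. A node assigns images to the vertices $1,\dots,k$, where $k\ge s$. Its children assign vertex $k+1$ in every possible way, which takes at most $n$ single-variable splits. The open node with the smallest relaxation value is always expanded next.

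\begin{theorem}\label{thm:total}
With independently drawn Bernoulli parameters, the following hold almost surely.
\begin{enumerate}
\item[(a)] $\log T=\big(m-\sqrt{\rT(n^2-s^2)}\,\big)_+\log n+o(n\log n)$. In particular, $T=(n!)^{1-\sqrt{\rT}+o(1)}$ when $s=o(n)$.
\item[(b)] The number of nodes used by the elementary solver obeys the same formula.
\item[(c)] There is $C_1=C_1(\mu)$ with this property. If $\rT(m+2s)-m\ge C_1\sqrt{n\log n}$, then for all large $n$ the identity is the unique minimizer of $f$ on $\DD$, and $T=1$.
\end{enumerate}
\end{theorem}

\pf Write $\tau:=\mu(1-\mu)$. After averaging over the Bernoulli parameters, the pairs $(A_{uv},B_{uv})$ are independent, have Bernoulli$(\mu)$ marginals, and disagree with probability $2(1-\re)(\tau-\sigma^2)=2\tau(1-\rT)$. So $G,H$ have the correlated Bernoulli distribution with constant parameter $\mu$ and edge correlation $\rT$, as observed in \cite[Theorem 2]{Phantom}. Part (a) follows from Theorem \ref{thm:blocks} and (\ref{eqn:flat}).

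For the other parts, attach a matrix $\Gamma$ to each node of the elementary solver. With $\phi$ denoting the node's partial assignment, let
\[
\Gamma_{uv}:=\begin{cases}1-2B_{\phi(u)v}&\text{if $u$ is assigned,}\\ 2A_{u\phi^{-1}(v)}-1&\text{if $u$ is unassigned and $v$ is already an image,}\\ A_{uv}-B_{uv}&\text{otherwise.}\end{cases}
\]
Then $f(X)\ge\ip{\Gamma}{AX-XB}$. The right side is linear in $X$, so over the node it is minimized at $P_\phi$ for some completion $\phi$.

(b) Suppose the node has $a\ge s$ vertices assigned to themselves, $j$ assigned elsewhere, and $w=n-a-j$ unassigned. Consider a completion that fixes $b\le w$ of the unassigned vertices. In the first two cases above, $\Gamma_{uv}(AP_\phi-P_\phi B)_{uv}$ is the indicator of a disagreement. In the third case, apart from $O(n)$ entries, it has mean $\tau(1-\rT)$ times the number of fixed points among $u$ and $v$. Thus
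\[
\e\ip{\Gamma}{AP_\phi-P_\phi B}=2\tau\big[n^2-w^2-\rT(a^2+2ab)+(1-\rT)wb\big]+O(n).
\]
Each pair $(A_{uv},B_{uv})$ affects $O(1)$ entries. By McDiarmid's inequality and a union bound over the at most $(n+1)!$ choices of node and completion, all deviations from these means are almost surely $o(n^2)$. The mean is linear in $b$, so it is smallest at $b=0$ or $b=w$. By (\ref{eqn:opt}), $f^*=2\tau(1-\rT)n^2+o(n^2)$. The relaxation value of the node is therefore at least
\[
f^*+2\tau\min\big\{\rT(n^2-a^2)-w^2,\ \ \rT\big(n^2-(n-j)^2\big)\big\}-o(n^2).
\]
Fix $\delta\in(0,1)$, and suppose $j\ge K_{\rT}(s)+\delta n$. Since $K_{\rT}(a)\le K_{\rT}(s)$, we get $w+\delta n\le\sqrt{\rT(n^2-a^2)}$. This forces $\rT\ge\delta^2$, and the minimum above is at least $\delta^3n^2$. So the node's value exceeds $f^*$, and the node is never expanded. At most $(n+1)2^nn^{K_{\rT}(s)+\delta n}$ nodes have smaller $j$, and each has at most $n$ children. This gives the upper bound, and (a) gives the lower bound.

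(c) At the root, $f(X)\ge\ip{C}{X}$ with $C:=A\Gamma-\Gamma B$, and equality holds at $X=I$. For ambiguous $u,v$ we have $C_{uv}=\sum_z(A_{uz}\Gamma_{zv}-\Gamma_{uz}B_{zv})$. The terms with $z\notin\{u,v\}$ are independent and bounded. For a seed $z$ the term is $A_{uz}+B_{zv}-4A_{uz}B_{zv}$, whose mean is smaller by $4\tau\rT$ when $u=v$ than when $u\ne v$. For ambiguous $z$ the mean is $2\tau(1-\rT)$ when $u=v$, and $0$ otherwise. So the off-diagonal means of $C$ exceed the diagonal means by $2\tau(\rT(m+2s)-m)+O(1)$.

Take $C_1$ large. By Hoeffding's inequality and the Borel--Cantelli lemma, eventually every off-diagonal entry in the ambiguous block of $C$ exceeds every diagonal entry in that block. Then $f(X)\ge\ip{C}{X}>\ip{C}{I}=f(I)$ for all $X\in\DD$ other than $I$. \qed

\medskip
Total correlation alone does not determine the runtime in general. Take $s=0$, $\re=0$, and all Bernoulli parameters in $\{0.1,0.9\}$. If they are chosen by fair coin flips, then $\rT=0.64$, and Theorem \ref{thm:total} gives
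\[
T=(n!)^{1/5+o(1)}.
\]
Now arrange them as a blockmodel with two equal blocks, using $0.9$ within blocks and $0.1$ between. The limits of $\mu$, $\re$, $\rh$ and $\rT$ are unchanged, but Theorem \ref{thm:blocks} and (\ref{eqn:flat}) give
\[
T=(n!)^{1-o(1)}.
\]
In the first arrangement heterogeneity is worth exactly as much to the solver as edge correlation. In the second it is worth nothing.

\section{Discussion and future work}\label{S:discussion}

The integer program, the total correlation, and the question of a universal runtime function are all from Fishkind, Meng, Sun, Priebe and Lyzinski \cite{FMSPL}. The averaging observation in \cite{Phantom} explains why, at fixed density, their experiments depend only on $\rT$. It does not say what the dependence is, or what happens outside those families.

Theoretical work on convex relaxations of graph matching has concentrated on the root of the tree. See \cite{Relax,MVVW} for the Frobenius norm relaxation, and \cite{FN} for the $\ell_1$ relaxation on sparse graphs with almost all vertices seeded. The closest earlier runtime result that we know is by Dyer, Frieze and McDiarmid \cite{DFM}. They showed that certain branch-and-bound algorithms usually take more than exponential time on quadratic assignment problems with random costs. Lower bounds for trees with general disjunctions, on other integer programs, appear in \cite{DT,DDM,GP}; averaging the integer points of a leaf, as in Lemma \ref{lem:leaf}, is a familiar device in that literature. We know of no earlier determination of the runtime exponent for graph matching, even for correlated Erd\H{o}s--R\'enyi graphs.

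Several tools in the proofs are borrowed. The form of (\ref{eqn:R}) is modeled on rate-distortion theory. Replacing a quadratic objective by linear tests follows Arora, Frieze and Kaplan \cite{AFK}, and the update of the guess is due to Helmbold and Warmuth \cite{HW}. In Lemma \ref{lem:lower}, Step 1 is Maurey's sampling argument, and Step 2 is a version of the conditioning method of \cite{Mon,RT}. The merging of matchings in Appendix A follows \cite{AFK,CVZ}.

The scope of the results should be kept in mind. We count the leaves of the best tree, and we do not charge for choosing its splits; Theorem \ref{thm:total}(b) shows that the choice is easy in the experimental families. The lower bound uses only Lemma \ref{lem:leaf}, so it survives the addition of any cutting planes in $X$ that retain a node's bijections. It does not cover general cuts or disjunctions involving the artificial variables, which commercial solvers may use. Nor is it a lower bound for other algorithms. For correlated Erd\H{o}s--R\'enyi graphs of constant density and constant positive correlation, Ding and Li \cite{DL} recover the natural alignment in polynomial time, whereas $T$ measures the work of proving optimality through (\ref{eqn:ilp}).

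Three questions remain. The experiments of \cite{FMSPL} have $m/(m+2s)=1/49$ and $\rT\ge2/9$, so they lie on the easy side of our transition; their simplex iteration counts call for a finer theory than the present one. Sparse graphs need a different normalization, since their whole objective is $o(n^2)$. Finally, $\bR$ is a variational formula, and it would be useful to evaluate it for blockmodels with $n^c$ blocks, $0<c<1$. These lie between the two arrangements compared at the end of Section \ref{S:explicit}.

\section*{Appendix}

\noindent{\bf Section A:} We prove Lemma \ref{lem:prior}. Choose $d=2^j$ with $2/\sqrt d\le\delta/8$, then an integer $\ell$ with $2j/\ell\le\delta/8$, and then $\kappa>0$ with $(j+1)\kappa\le\delta/4$. Fix $Q$. Call an event {\it typical} if it fails with probability $e^{-\Omega(n)}$, with a constant that depends only on $\delta$. The construction below does not depend on $Q$.

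Each row $u$ draws $d$ independent columns from the distribution $(Y_{uv})_v$. This gives a bipartite multigraph, whose matrix of multiplicities we call $N_0$. By Hoeffding's inequality, $|\ip{Q}{N_0/d-Y}|\le\kappa n$ is typical. Each column degree has mean $d$ and variance at most $d$. So the total excess of the column degrees over $d$ has mean at most $n\sqrt d$, and by McDiarmid's inequality it is typically at most $2n\sqrt d$. Delete the excess edges. By K\"onig's theorem, the remaining edges split into $d$ matchings.

Two matchings are merged as follows. Their union, with multiplicity, consists of paths and cycles. Delete at most $4n/\ell$ edges so that every component has at most $\ell$ edges. On each component, a fair coin decides which of the two matchings to keep. The result is a matching. By Hoeffding's inequality, its $Q$-weight is typically within $2n/\ell+\kappa n$ of the average $Q$-weight of the two inputs.

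Merge the $d$ matchings in pairs for $j$ rounds, and call the final matching $N$. Typically
\[
|\ip{Q}{N-Y}|\le\kappa n+2n/\sqrt d+j(2n/\ell+\kappa n)\le\delta n/2 .
\]
Taking all entries of $Q$ equal to $1$ shows that typically $|N|\ge n-\delta n/2$. Since $N$ consists of matches, it extends to some $\phi\in\Phi$. This proves (i).

For any fixed matching $N'$, independence of the rows gives $\p[N=N']\le\prod_{x\in N'}dY_x$. Given $\phi$, there are at most $2^n$ possibilities for $N$. Hence
\[
\ent(\phi)\ge\ent(N)-n\log2\ge\e\sum_{x\in N}\log\frac1{Y_x}-n\log(2d).
\]
Bounding each $\ent(\phi(u))$ by its cross-entropy with the distribution $v\mapsto\frac12(Y_{uv}+\frac1n)$ gives
\[
\sum_u\ent(\phi(u))\le n\log2+\e\sum_{x\in N}\log\frac1{Y_x}+\e(n-|N|)\log n .
\]
Since $\e(n-|N|)\le\delta n/2+o(1)$, these two inequalities prove (ii) for large $n$. \qed

\bigskip
\noindent{\bf Section B:} We verify (\ref{eqn:op}) and (\ref{eqn:unif}). A symmetric matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ has operator norm at most $C_0\sqrt n$, except with probability $4e^{-n}$ \cite[Corollary 4.4.8]{Ver}. This applies to $A-\e A$ and to $B-\e B$.

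For (\ref{eqn:unif}), consider the bilinear form $\sum_{x,x'}X_xX'_{x'}(|D|-\e|D|)$. Doubly substochastic matrices are convex combinations of partial permutation matrices. So it suffices to bound the form on the at most $(n+1)^{2n}$ pairs of such matrices. For a fixed pair, changing one $(A_{uv},B_{uv})$ changes the form by at most $4$. By McDiarmid's inequality, its absolute value exceeds $4n^{3/2}\sqrt{\log n}$ with probability at most $2e^{-4n\log n}$. After the union bound, all failure probabilities are summable in $n$, and the Borel--Cantelli lemma applies. \qed

\end{document}
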